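\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\InAppendix}{\noindent\textit{Proved in Appendix~\ref{app:proofs}.}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{From Virtual Reserves to Multi-Affine Polynomials:\\
A Characterization of Multi-Asset AMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concentrated-liquidity position applies a geometric mean to \emph{virtual reserves}, which are the real reserves plus offsets. Assmann and Degenbaev showed that a fee-free pool whose two-token restrictions all satisfy three swap axioms has the invariant $\prod_i x_i^{w_i}$. We ask which pools arise when every two-token restriction satisfies these axioms in virtual reserves. The offsets are finite and nonnegative. They and the weights may depend on the pair and on the state in any way, and no regularity is assumed.

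We prove that each trading orbit is a connected component of a level set of $P_1^{w_1}\cdots P_m^{w_m}$, where the $P_r$ are multi-affine polynomials in disjoint blocks of tokens. With explicit sign conditions, this is necessary and sufficient. Thus weights never vary along an orbit, and the offset of a token can vary along it only if another token has the same weight.

If weights and offsets depend only on the pair and the untraded reserves, one such product, with nonnegative coefficients, describes all orbits. Adding scale invariance and token symmetry then leaves exactly the elementary symmetric polynomials $e_2,\dots,e_n$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Assmann and Degenbaev~\cite{AD} derive the weighted geometric mean from three axioms on a two-asset automated market maker (AMM): validity invariance, Pareto efficiency and unit invariance. They pass to $n$ assets by imposing the axioms on every \emph{two-token restriction}, the curve seen by a trader who moves two reserves and leaves the others alone. The only possible invariant is then $\prod_i x_i^{w_i}$.

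Many pools satisfy the two-asset axioms only after a shift of origin. A Uniswap~v3 position~\cite{V3} trades along $(x+a)(y+b)=k$, a constant product of the virtual reserves $x+a$ and $y+b$. Which $n$-asset pools look like a geometric mean of virtual reserves on every pair of tokens?

One expects the answer $\prod_i(x_i+a_i)^{w_i}$, but there are others. When $z$ is frozen, the identity
\[
xy+yz+zx=(x+z)(y+z)-z^2
\]
shows that the pool $xy+yz+zx=k$ is a constant-product pool in which the untraded reserve serves as the offset. Once offsets can move with the state, it is not clear that the weights must stay fixed, or that the orbits have any closed form.

\paragraph{Orbit classification.}
We consider fee-free pools in which every two-token restriction has its own weight and its own finite nonnegative offsets. Theorem~\ref{thm:main} shows that each orbit is a connected component of a hypersurface
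\[
P_1(x_{B_1})^{w_1}\cdots P_m(x_{B_m})^{w_m}=k .
\]
Here $B_1,\dots,B_m$ partition the tokens, and each polynomial $P_r$ is \emph{multi-affine}, that is, of degree at most one in each variable. The converse holds under explicit sign conditions. The blocks can be taken to be the classes of tokens of equal weight. If all weights differ, the expected answer is the only one. If all weights agree, a single polynomial with $2^n$ coefficients takes its place.

\paragraph{A common invariant.}
In Theorem~\ref{thm:main} the polynomials may change from one orbit to the next. Suppose that the weight and offsets of each pair depend only on the untraded reserves. Then one product, with nonnegative coefficients, is an invariant for the whole pool (Theorem~\ref{thm:common}). Among these pools, the scale-invariant and token-symmetric ones are given by the elementary symmetric polynomials $e_2,\dots,e_n$. The constant product is $e_n$.

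\paragraph{Proof method.}
Logarithmic coordinates straighten every slice in~\cite{AD}. They do not do so here, because each slice has its own origin. We first show that the orbit is real analytic. For three tokens, we then continue it beyond the valid states, to the curve on which a virtual reserve vanishes. If an offset moves, two families of slices run into this curve, and comparing their singularities determines the weights and offsets. The resulting three-token relations integrate to the product formula for any number of tokens.

\paragraph{Related work.}
We use the two-asset theorem of~\cite{AD} as a black box. The multi-asset theorem of that paper treats zero offsets, where the polynomials are monomials. Schlegel, Kwa\'snicki and Mamageishvili~\cite{SKM} classify scale-invariant pools under \emph{independence}, which forbids the terms of a trade to depend on untraded reserves. They give $xy+yz+zx$ as an example that violates independence. Our classification allows this dependence and determines its possible forms. The representation theorems of~\cite{FPW,Lee} cover much wider classes of markets and give no closed form. The product $\prod_i(x_i+a_i)^{w_i}$ is the Stone--Geary form of consumer theory~\cite{Geary}, and its symmetric three-token case is used in Gyroscope's concentrated pools~\cite{Gyro}.

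The closest mathematical precedent we know is the classification of densities with generalized Pareto conditionals by Arnold, Castillo and Sarabia~\cite{ACS}. Such a density is a power of an affine function in each variable separately. Two families of solutions appear: powers of multi-affine polynomials, and a family involving products of logarithms. In our terms, this is the case in which one distinguished token has offset zero against all others. We allow that token an unknown, moving offset against each partner, and we constrain all pairs. Multi-affine functions also arise in multiattribute utility theory~\cite{KR}, from assumptions on a cardinal utility. Our hypothesis concerns a single level set. The facts on Lorentzian polynomials in Section~\ref{sec:liquidity} are taken from~\cite{AOV,BH}.

\paragraph{Contributions.}
For fee-free pools with finite nonnegative offsets, we do the following:
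\begin{enumerate}[nosep]
\item Classify the orbits whose two-token restrictions all satisfy the swap axioms in virtual reserves.
\item Show that weights are constant on each orbit, and that moving offsets require tied weights.
\item Obtain one invariant for all orbits when the parameters depend only on untraded reserves.
\item Identify the scale-invariant pools of the latter kind, and the symmetric or convex ones among them.
\end{enumerate}

\paragraph{Overview.}
Section~\ref{sec:model} gives the model and the main statements. Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:liquidity} adds liquidity operations. All proofs are in Appendix~\ref{app:proofs}. They have not been machine-checked.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

\subsection{Definitions}

We follow the fee-free model of~\cite{AD}, with $n\ge2$ tokens. A pool with virtual reserves can run out of a real reserve, so we allow it to decline a swap.

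\begin{definition}[States and swaps]
The set of valid states is $\cS=\R_{>0}^n$. For $i\ne j$, the swap primitive $X_{ij}(s,dx)$ is a partially defined map from $\cS\times[0,\infty)$ to $\cS$. It adds $dx$ to reserve $i$ and changes no other reserve except $j$.
\end{definition}

\begin{definition}[Orbit relation]
Let $\sim$ be the equivalence relation generated by $s\sim X_{ij}(s,dx)$. The class $[p]$ of a state $p$ is its \emph{trading orbit}.
\end{definition}

\begin{definition}[Two-token restriction]
For $p\in\cS$ and $i\neq j$, the \emph{slice} $\Pi_{ij}(p)$ consists of the valid states that agree with $p$ outside coordinates $i$ and $j$. The \emph{two-token restriction} is $[p]_{ij}=[p]\cap\Pi_{ij}(p)$.
\end{definition}

\subsection{Assumptions}

The \emph{swap axioms} of~\cite{AD} concern a two-asset AMM whose swaps are defined on all of $\R^2$ and for all nonnegative inputs. Validity invariance asks that a swap end in $\R^2_{>0}$ exactly when it starts there. Pareto efficiency asks that distinct states of an orbit be incomparable in the coordinatewise order. Unit invariance asks that swaps commute with rescaling each token separately. By \cite[Theorem~2.9]{AD}, the orbits of such an AMM are the level sets of $x^wy^{1-w}$ for some $w\in(0,1)$. Every such $w$ occurs.

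\begin{assumption}[Swap axioms in virtual reserves]\label{ass:virtual}
For every $p\in\cS$ and $i\ne j$, there are offsets $a,b\in[0,\infty)$ and a two-asset AMM satisfying the swap axioms, with an orbit $C$, such that
\[
[p]_{ij}=\{x\in\Pi_{ij}(p):(x_i+a,\;x_j+b)\in C\}.
\]
\end{assumption}

Equivalently, every two-token restriction is a \emph{virtual curve}
\begin{equation}\label{eq:curve}
\{(x_i,x_j)\in\R^2_{>0}:(x_i+a)^w(x_j+b)^{1-w}=k\},\qquad a,b\ge0,\quad 0<w<1 .
\end{equation}
We call $w,a,b$ its \emph{parameters}. Nothing is assumed about how they depend on $p$, $i$ and $j$.

\begin{definition}[Block mean]\label{def:block}
Let $B_1,\dots,B_m$ partition $\{1,\dots,n\}$. A \emph{block mean} is a function
\[
\Phi(x)=\prod_{r=1}^m P_r(x_{B_r})^{w_r},\qquad w_r>0,
\]
where $P_r$ is a real multi-affine polynomial in the variables of $B_r$. Its domain is the set of valid states at which every $P_r$ is positive. It is \emph{admissible} at a point of its domain if, at that point and for every $r$,
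\begin{enumerate}[nosep,label=(\roman*)]
\item $\partial_iP_r>0$ for $i\in B_r$;
\item $0<x_j\,\partial_i\partial_jP_r\le\partial_iP_r$ for distinct $i,j\in B_r$;
\item if $m\ge2$, then $x_i\,\partial_iP_r\le P_r$ for $i\in B_r$.
\end{enumerate}
\end{definition}

\begin{theorem}[Orbit classification]\label{thm:main}
An AMM satisfies Assumption~\ref{ass:virtual} if and only if each trading orbit is a connected component of a level set of a block mean that is admissible at every point of that orbit. The block mean may depend on the orbit, and its exponents can be taken pairwise distinct.
\end{theorem}
\InAppendix

\begin{remark}
Tokens $i\in B_r$ and $j\in B_s$ trade with weights in the ratio $w_r:w_s$. The virtual reserve of $i$ in this pair is $P_r/\partial_iP_r$ if $r\ne s$, and $\partial_jP_r/\partial_i\partial_jP_r$ if $r=s$. Admissibility says that $\Phi$ is increasing and that these virtual reserves are finite and at least $x_i$.
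\end{remark}

The two extreme partitions give the following special cases. We write $e_d$ for the elementary symmetric polynomial of degree $d$ in $x_1,\dots,x_n$.

\begin{corollary}[Distinct weights force constant offsets]\label{cor:distinct}
Under Assumption~\ref{ass:virtual}, suppose that no two-token restriction through a given state $p$ has weight $\frac12$. Then $[p]$ is a level set of $\prod_i(x_i+a_i)^{w_i}$ for constants $a_i\ge0$ and $w_i>0$.
\end{corollary}

\begin{corollary}[Token symmetry]\label{cor:symmetric}
Under Assumption~\ref{ass:virtual}, suppose that the AMM is \emph{token-symmetric}, meaning that every permutation of the tokens preserves $\sim$. Then each orbit is a connected component of a level set of a polynomial $\gamma_1e_1+\dots+\gamma_ne_n$, with real $\gamma_d$ that may depend on the orbit.
\end{corollary}
\InAppendix

\medskip
Assumption~\ref{ass:virtual} lets different orbits use different parameters on the same slice. The next assumption asks for one two-asset mechanism per slice.

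\begin{assumption}[One mechanism per slice]\label{ass:slice}
Assumption~\ref{ass:virtual} holds with offsets and a two-asset AMM that depend only on $i$, $j$ and the untraded reserves $(p_l)_{l\ne i,j}$.
\end{assumption}

Call a block mean \emph{positive} if each $P_r$ has nonnegative coefficients, each variable of $B_r$ occurs in $P_r$, and any two variables of $B_r$ occur together in some monomial of $P_r$.

\begin{theorem}[A common invariant]\label{thm:common}
An AMM satisfies Assumption~\ref{ass:slice} if and only if its trading orbits are exactly the level sets of one positive block mean.
\end{theorem}
\InAppendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of Block Means}\label{sec:sketch}

This section outlines the proof of Theorem~\ref{thm:main}. Most of the work concerns three tokens.

\subsection{An orbit with three tokens}

\textbf{Step (a): Analyticity.}
The orbit is a graph $z=f(x,y)$, and its $(x,z)$-slices give
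\[
f(x,y)=k(y)\,\bigl(x+a(y)\bigr)^{-c(y)}-b(y).
\]
Four values $f(t_1,y),\dots,f(t_4,y)$ determine $k,a,c,b$ analytically. Each of these values traces a $(y,z)$-slice, so it is analytic in $y$. Hence $k,a,c,b$ are analytic.

\medskip\noindent
\textbf{Step (b): Continue to an empty virtual reserve.}
The formula makes sense whenever $x+a(y)>0$, even if $x$ is negative. The shape of the $(y,z)$-slices can be expressed as a differential equation, which remains true on this larger region. If $a$ is not constant, we can approach the boundary $x+a(y)=0$ by moving either $x$ or $y$. In both directions, $f$ must be a pure power of the distance plus a constant.

\medskip\noindent
\textbf{Step (c): Compare the singularities.}
A varying exponent would produce a logarithmic term in the $y$-direction, so $c$ is constant. If $c\ne1$, the comparison also makes $b$ constant, and the orbit is $U(x,y)^c(z+b)=1$ with $U$ multi-affine. If $c=1$, the orbit lies in the zero set of a multi-affine polynomial in all three variables.

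\medskip\noindent
\textbf{Step (d): Constant offsets.}
If no offset moves, a computation in logarithmic coordinates shows that each token has the same offset against both partners. The orbit is then a shifted weighted product.

\subsection{Extension to any number of tokens}

In each case above, the weights are constant and consistent around the triangle. So every token has a weight $w_i$ on the whole orbit, and we group the tokens by weight. If there is one group, each reserve is a M\"obius function of every other, and the orbit satisfies a multi-affine equation. Otherwise token $i$ has a single offset $a_i$ against all tokens outside its block, and $a_i$ depends only on the other reserves inside the block. The orbit is then tangent to the kernel of
\[
\sum_i \frac{w_i\,dx_i}{x_i+a_i},
\]
and the terms belonging to $B_r$ add up to $w_r\,d\log P_r$.

\subsection{Role of the assumptions}

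The hypothesis cannot be dropped for even one pair. Put $u=\log(1+x)$ and $v=\log(1+y)$, and consider the surface
\[
u+v+uv+\log(1+z)=1,
\]
which is modelled on the logarithmic family of~\cite{ACS}. Its $(x,z)$-slices and $(y,z)$-slices are virtual curves. Their weight ratios are $1+v$ and $1+u$, so they move with the untraded reserve.

Nonnegative coefficients come from Assumption~\ref{ass:slice}. For $n=3$, the level set $e_1+e_2-\frac12e_3=1$ has a component inside the unit cube, where the polynomial is admissible. It also contains a point far out on the diagonal. This is why Theorem~\ref{thm:main} refers to components and to signs along the orbit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Liquidity Operations}\label{sec:liquidity}

A proportional deposit or withdrawal maps $x$ to $\lambda x$. Call an AMM \emph{scale-invariant} if these maps preserve $\sim$ for all $\lambda>0$.

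Under Assumption~\ref{ass:virtual}, each orbit $O$ meets each ray in $\cS$ exactly once (Lemma~\ref{lem:closed}). The orbits of a scale-invariant pool are therefore the sets $LO$ with $L>0$, and they satisfy one equation $\Phi(x/L)=k$. Here the offsets grow with the liquidity $L$, as they do for a Uniswap~v3 position.

Under Assumption~\ref{ass:slice} the description is more explicit. Call an AMM \emph{convex} if, for each orbit, the states that weakly dominate some point of the orbit form a convex set. We recall three facts from~\cite{BH}; see also~\cite{AOV}.
\begin{itemize}[nosep]
\item A homogeneous polynomial with nonnegative coefficients is \emph{Lorentzian} if and only if it and all its partial derivatives, of every order, are zero or log-concave on the positive orthant \cite[Theorem~2.30]{BH}.
\item The monomials of a nonzero multi-affine Lorentzian polynomial are the bases of a matroid \cite[Theorem~2.25]{BH}.
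\item The basis generating polynomial of every matroid is Lorentzian \cite[Theorem~3.10]{BH}.
\end{itemize}

\begin{corollary}[Scale-invariant pools]\label{cor:scale}
Consider an AMM satisfying Assumption~\ref{ass:slice}.
\begin{enumerate}[nosep,label=(\alph*)]
\item It is scale-invariant if and only if the polynomials $P_r$ in Theorem~\ref{thm:common} can be taken homogeneous.
\item It is scale-invariant and token-symmetric if and only if its orbits are the level sets of $e_d$ for some $2\le d\le n$.
\item It is scale-invariant and convex if and only if the $P_r$ can be taken Lorentzian.
\end{enumerate}
\end{corollary}
\InAppendix

\medskip
In particular, every simple matroid on the set of tokens defines a convex pool satisfying Assumption~\ref{ass:slice}, with its basis generating polynomial as invariant. The matroid records which reserves traders can exhaust. By homogeneity, the closure of an orbit meets the face $\{x_i=0\text{ for }i\in T\}$ exactly when the invariant does not vanish identically there, that is, when some basis avoids $T$. For $e_d$, any $n-d$ tokens can be exhausted together, and no larger set can.

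%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

When the swap axioms are imposed pairwise in virtual reserves, each orbit is still described by finitely many numbers. The weights are constant along it, and tokens of equal weight combine through a multi-affine polynomial. The orbit is a component of a level set of a weighted product of these polynomials.

The results concern fee-free pools in which each two-token restriction is one virtual curve with finite offsets. We have not treated constant-sum pairs, which correspond to infinite offsets, or pools with several ticks, whose restrictions are only piecewise of the form~\eqref{eq:curve}.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Full Mathematical Proofs}\label{app:proofs}

Call a nonempty set $O\subseteq\cS$ \emph{pairwise geometric} if $O\cap\Pi_{ij}(p)$ is a virtual curve for all $p\in O$ and $i\ne j$. Assumption~\ref{ass:virtual} says that every orbit is pairwise geometric. A \emph{shifted power} is a function
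\[
g(x)=k(x+a)^{-c}-b,\qquad k,c>0,\quad a,b\in\R,
\]
on an interval where $x+a>0$. A virtual curve is the graph of a shifted power with exponent $c=w/(1-w)$. Analytic means real analytic, and a box is a product of open intervals. A function on a box that is affine in each variable separately is a multi-affine polynomial, by interpolation.

\subsection{Two interpolation lemmas}

\begin{lemma}[Separate shifted powers are analytic]\label{lem:analytic}
The numbers $k,a,c,b$ are determined by the values of $g$ at any four points. If a function $f$ on a box is a shifted power in each variable separately, then $f$ is analytic. For each variable, the corresponding $k,a,c,b$ are analytic functions of the remaining variables.
\end{lemma}
\begin{proof}
Fix $t_1<\dots<t_4$, and consider the analytic map $(k,a,c,b)\mapsto(g(t_1),\dots,g(t_4))$ on the open set where $k,c>0$ and $a>-t_1$.

The map is injective. If $g-\bar g$ has four zeros, then $\log(g'/\bar g')$ has three, by Rolle's theorem. Its derivative
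\[
\frac{\bar c+1}{x+\bar a}-\frac{c+1}{x+a}
\]
then has two zeros, so it vanishes identically. Hence $a=\bar a$ and $c=\bar c$, and then $k=\bar k$ and $b=\bar b$.

Its Jacobian is invertible. With $X=x+a$, the derivatives of $g$ with respect to $k,a,c,b$ are nonzero multiples of the linearly independent functions $X^{-c}$, $X^{-c-1}$, $X^{-c}\log X$ and $1$. Suppose that a linear combination $h$ of these has four zeros. Then $X^{c+1}h'=\lambda_1+\lambda_2/X+\lambda_3\log X$ has three zeros, and $\lambda_3X-\lambda_2$ has two. So all $\lambda_i$ vanish and $h=0$.

The map therefore has an open image and an analytic inverse. Now use induction on the number of variables. The four functions $f(t_l,\cdot)$ are analytic. Hence so are the $k,a,c,b$ of the first variable, and so is $f$. The same applies to every variable.
\end{proof}

The next lemma is a bounded-degree form of a classical theorem on separately rational functions; see~\cite{BM}.

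\begin{lemma}[Separately rational functions]\label{lem:rational}
Let $f$ be analytic on a box, and rational of degree at most $d$ in each variable separately. Then $fD=N$ for polynomials $N$ and $D\neq0$ of degree at most $d$ in each variable.
\end{lemma}
\begin{proof}
Write the variables as $(x,y)$, with $x$ the first one, and fix $2d+1$ values $t_l$ of $x$. By induction each $f(t_l,\cdot)$ is rational. Consider the equations $N(t_l)=f(t_l,y)D(t_l)$ for polynomials $N,D$ in $x$ of degree at most $d$. There are $2d+2$ unknown coefficients, so there is a nonzero solution over the field $\R(y)$. Clear its denominators.

For fixed $y$, multiplying $N-fD$ by the denominator of $f(\cdot,y)$ gives a polynomial in $x$ of degree at most $2d$ with $2d+1$ zeros. Hence $N=fD$, and in particular $D\ne0$. So $f$ is rational, and in lowest terms its numerator and denominator have degree at most $d$ in $x$. The same bound holds in every variable by symmetry.
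\end{proof}

\subsection{Basic properties of orbits}

In this subsection $O$ is pairwise geometric. The first lemma adapts the graph construction of~\cite{AD}.

\begin{lemma}[Orbits are analytic graphs]\label{lem:graph}
For each $j$, the set $O$ is the graph $x_j=f_j(x_{-j})$ of an analytic function with negative partial derivatives. Its domain $\Omega_j\subseteq\R^{n-1}_{>0}$ is open, connected, and closed under decreasing coordinates within $\R^{n-1}_{>0}$.
\end{lemma}
\begin{proof}
Two points of $O$ that agree outside coordinate $j$ lie on one virtual curve, so they coincide. Thus $O$ is a graph over its projection $\Omega_j$.

On an $(i,j)$-slice we can lower $x_i$ to any positive value, and this raises $x_j$. So $\Omega_j$ is closed under decreasing coordinates. It is connected because any two of its points dominate a common point. We can also raise $x_i$ slightly on such a slice. Doing so for each $i\neq j$ in turn shows that every point of $\Omega_j$ lies strictly below another in all coordinates. Hence $\Omega_j$ is open. Now apply Lemma~\ref{lem:analytic} on boxes in $\Omega_j$.
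\end{proof}

So $O$ is a connected analytic hypersurface, and each $\Omega_j$ is a global chart. Write its $(i,j)$-slices as
\begin{equation}\label{eq:slice}
(x_i+a_{ij})^{c_{ij}}(x_j+a_{ji})=\mathrm{const},\qquad c_{ij}c_{ji}=1 .
\end{equation}
By Lemma~\ref{lem:analytic}, $a_{ij}\geq0$ and $c_{ij}>0$ are well-defined analytic functions on $O$. They are constant along $(i,j)$-slices.

\begin{lemma}[Orbits are closed and meet every ray]\label{lem:closed}
The set $O$ is closed in $\cS$. For each $v\in\cS$ there is exactly one $t>0$ with $tv\in O$.
\end{lemma}
\begin{proof}
Write $x=(x',x_n)$, $f=f_n$ and $\Omega=\Omega_n$. Let $q\in\cS$ have the following property: every positive $x'$ that is strictly below $q'$ in all coordinates lies in $\Omega$ and satisfies $f(x')\ge q_n$. We claim that $q'\in\Omega$ and $f(q')\ge q_n$. Let $x_1$ increase to $q_1$ along a $(1,n)$-slice. The last coordinate stays at least $q_n>0$, so the limit point is valid and lies on the same virtual curve. The property therefore extends to $x_1=q_1$. Repeating this for $x_2,\dots,x_{n-1}$ proves the claim.

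A point $q\in\cS$ that is a limit of points of $O$ has the property, because $f$ is decreasing. So $q'\in\Omega$, and $f(q')=q_n$ by continuity. Thus $O$ is closed.

The set of $t>0$ with $tv'\in\Omega$ and $f(tv')>tv_n$ is open and closed downward. Comparison with any point of $O$ shows that it is nonempty and bounded, so it equals some $(0,t^*)$. The point $q=t^*v$ has the property above. Since $t^*$ is not in the set, $f(q')=q_n$. Uniqueness follows because $f$ is decreasing.
\end{proof}

\subsection{Structure of three-token orbits}

\begin{lemma}[Three-token relations]\label{lem:three}
Let $O\subseteq\R^3_{>0}$ be pairwise geometric, and let $\{i,j,l\}=\{1,2,3\}$.
\begin{enumerate}[nosep,label=(\alph*)]
\item The function $c_{ij}$ is constant on $O$, and $c_{ij}c_{jl}=c_{il}$.
\item If $c_{ij}\ne1$ and $c_{il}\ne1$, then $a_{ij}$ and $a_{il}$ are constant on $O$ and equal.
\end{enumerate}
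\end{lemma}
\begin{proof}
We show that, after naming the coordinates $x,y,z$ in a suitable order, a nonempty open part of $O$ satisfies one of the following equations:
\begin{enumerate}[nosep,label=(\Roman*)]
\item $zD(x,y)=N(x,y)$, with $N$ and $D\ne0$ multi-affine;
\item $U(x,y)^c\,(z+b)=1$, with $U>0$ multi-affine and constants $b$ and $c>0$;
\item $(x+a)^c(y+\tilde a)^{\tilde c}(z+b)=k$, with all parameters constant.
\end{enumerate}
This suffices. If a nonzero multi-affine polynomial in two variables vanishes on an arc of the graph of a shifted power, then that function is rational of degree one, so its exponent is $1$. In case (I) all exponents are therefore $1$. In case (II) we have $c_{xy}=1$, $c_{xz}=c_{yz}=c$ and $a_{zx}=a_{zy}=b$. In case (III) the parameters can be read off directly. So (a) and (b) hold on an open part of $O$, and by analyticity on all of $O$.

\medskip\noindent
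\textbf{Case 1: some offset is not constant.}
Name the coordinates so that this offset is $a_{xz}$. Over a box $I\times J$, the set $O$ is the graph of
\begin{equation}\label{eq:f}
f(x,y)=k(y)\,(x+a(y))^{-c(y)}-b(y),
\end{equation}
where $k,a,c,b$ are analytic and $a$ is not constant. Shrink $J$ so that $a'$ has a constant sign $\varepsilon\in\{1,-1\}$. Formula~\eqref{eq:f} extends $f$ analytically to the connected open set
\[
R=\{(x,y)\in\R\times J:x+a(y)>0\}.
\]
On $I\times J$ the function $f$ is also a shifted power in $y$, so $f_y/f_{yy}$ is affine in $y$. Differentiating twice gives
\begin{equation}\label{eq:ode}
f_{yy}^2f_{yyy}+f_yf_{yy}f_{yyyy}-2f_yf_{yyy}^2=0 .
\end{equation}
By analyticity, \eqref{eq:ode} holds throughout $R$.

\smallskip\noindent
\emph{The singularity in the $y$-direction.}
Fix $t\in J$. Put $y=t+\varepsilon s$ and $g(s)=f(-a(t),y)$, for those $s>0$ with $y\in J$. By~\eqref{eq:f},
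\begin{equation}\label{eq:asym}
s^{c(t)}g(s)\to\kappa(t):=k(t)\,|a'(t)|^{-c(t)}>0\qquad\text{as }s\downarrow0 .
\end{equation}
In particular $g''$ is not identically zero. On an interval where $g''\ne0$, equation~\eqref{eq:ode} gives $g'=(\alpha s+\beta)g''$ for constants $\alpha,\beta$. By analyticity this holds on the whole domain of $g$. If $\beta\ne0$, this linear equation is regular at $s=0$, so $g$ stays bounded there, contrary to~\eqref{eq:asym}. Hence $\beta=0$, $\alpha\ne0$, and $g'$ is a multiple of $s^{1/\alpha}$. Together with~\eqref{eq:asym}, this gives $g(s)=\kappa(t)s^{-c(t)}-\tilde b(t)$ for some number $\tilde b(t)$. Thus, for all $y,t\in J$ with $\varepsilon(y-t)>0$,
\begin{equation}\label{eq:key}
k(y)\,\bigl(a(y)-a(t)\bigr)^{-c(y)}-\kappa(t)\,|y-t|^{-c(t)}=b(y)-\tilde b(t).
\end{equation}

\smallskip\noindent
\emph{The exponent is constant.}
Keep $t$ fixed and multiply~\eqref{eq:key} by $s^{c(t)}$. We obtain
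\begin{equation}\label{eq:expand}
G(s)\,s^{c(t)-c(y)}-\kappa(t)=s^{c(t)}H(s),
\end{equation}
where
\[
G(s)=k(y)\Bigl(\frac{a(y)-a(t)}{s}\Bigr)^{-c(y)},\qquad H(s)=b(y)-\tilde b(t).
\]
Both $G$ and $H$ are analytic at $s=0$, and $G(0)=\kappa(t)$. The left side of~\eqref{eq:expand} equals $-\varepsilon\kappa(t)c'(t)\,s\log s$, up to an error bounded by a multiple of $s$. The right side is identically zero or asymptotic to a nonzero multiple of a power of $s$. Hence $c'(t)=0$. Since $t$ was arbitrary, $c$ is constant.

\smallskip\noindent
\emph{Non-integer $c$.}
Equation~\eqref{eq:expand} now reads $G(s)-\kappa(t)=s^cH(s)$. Comparing orders of vanishing at $0$ gives $H=0$. So both sides of~\eqref{eq:key} vanish identically.

\smallskip\noindent
\emph{Integer $c$.}
Take a box in $R$ whose $x$-interval lies in $-a(J)$. There $f$ is rational of degree $c$ in $x$ by~\eqref{eq:f}, and in $y$ by the formula for $g$. Lemma~\ref{lem:rational} gives $fD=N$ on this box, and hence on $R$. If $c=1$, this is (I).

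Let $c\ge2$, and let $t(x)$ be the inverse function of $-a$. On the same box,
\[
-a(y)=x+(c+1)\frac{f_x}{f_{xx}},\qquad t(x)=y+(c+1)\frac{f_y}{f_{yy}} .
\]
So $-a$ and its inverse are both rational, and $a$ is a M\"obius function. With $h=|a'|^{1/2}$, it follows that $|a(y)-a(t)|=h(y)h(t)|y-t|$. Put $K=kh^{-c}$. Then~\eqref{eq:key} becomes
\[
K(y)-K(t)=h(t)^c\,|y-t|^c\,\bigl(b(y)-\tilde b(t)\bigr).
\]
Divide by $y-t$ and let $y\to t$. Since $c\ge2$, we get $K'(t)=0$ for every $t$. So $K$ is constant, and again both sides of~\eqref{eq:key} vanish identically.

\smallskip\noindent
\emph{Conclusion for $c\ne1$.}
We have shown that $b(y)=\tilde b(t)$ whenever $\varepsilon(y-t)>0$. So $b$ and $\tilde b$ equal one constant. The function
\[
U=(f+b)^{-1/c}=k(y)^{-1/c}(x+a(y))
\]
is analytic on $R$ and affine in $x$. For $x=-a(t)$ it equals $\kappa(t)^{-1/c}\varepsilon(y-t)$. Hence $U_{yy}=0$ on an open subset of $R$, and so on all of $R$. Thus $U$ is multi-affine on $I\times J$, which is (II).

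\medskip\noindent
\textbf{Case 2: all offsets are constant.}
Write $z=f(x,y)$ over a box, and put $a=a_{xz}$, $b=a_{zx}$, $\tilde a=a_{yz}$, $\tilde b=a_{zy}$ and $\delta=b-\tilde b$. Use the coordinates $u=\log(x+a)$ and $v=\log(y+\tilde a)$. The function $F=\log(f+\tilde b)$ is affine in $v$ with nonzero slope. The function $\log(f+b)=\log(e^F+\delta)$ is affine in $u$, which means that
\[
(e^F+\delta)F_{uu}+\delta F_u^2=0 .
\]
For fixed $u$, the functions $F_u$ and $F_{uu}$ are affine in $v$, while $e^F$ is not rational in $v$. Hence $F_{uu}=0$. Since $F_u<0$, it follows that $\delta=0$. Also $F$ is multi-affine in $(u,v)$.

Suppose that the coefficient of $uv$ in $F$ is nonzero. A level curve of $f$ then has the form $(u+\alpha)(v+\beta)=\gamma$, and $\gamma\ne0$ because $F_uF_v\ne0$. Put $\ell=\log(x+a)+\alpha$. Along the curve we have $y+\tilde a=\exp(\gamma/\ell-\beta)$, and so
\[
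-(x+a)\,\frac{y''}{y'}=1+\frac2\ell+\frac\gamma{\ell^2}.
\]
This curve is part of an $(x,y)$-slice, so the left side is rational in $x$. Then $\log(x+a)$ would be an algebraic function of $x$, which is false. Hence $F$ is affine in $(u,v)$, which is (III).
\end{proof}

\subsection{Proof of the main theorem and its corollaries}

\begin{lemma}[Slices of a block mean]\label{lem:slices}
Let $\Phi$ be admissible at $p$, and let $i\in B_r$ and $j\in B_s$ be distinct. There are $a,b\ge0$, $\lambda,\lambda'>0$ and $\mu\in\R$ such that, on all of $\Pi_{ij}(p)$,
\[
\begin{cases}
P_r=\lambda(x_i+a)(x_j+b)+\mu & \text{if }r=s,\\
P_r=\lambda(x_i+a)\ \text{ and }\ P_s=\lambda'(x_j+b) & \text{if }r\ne s.
\end{cases}
\]
The level set of $\Phi$ through $p$ meets the slice in a virtual curve with offsets $a,b$ and weight $w_r/(w_r+w_s)$.
\end{lemma}
\begin{proof}
Evaluate all derivatives at $p$. If $r=s$, take $\lambda=\partial_i\partial_jP_r$, $a=\partial_jP_r/\lambda-p_i$ and $b=\partial_iP_r/\lambda-p_j$. If $r\ne s$, take $\lambda=\partial_iP_r$ and $a=P_r(p)/\lambda-p_i$, and likewise for $j$. The signs follow from Definition~\ref{def:block}. All other factors of $\Phi$ are constant on the slice.
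\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Sufficiency.}
Let an orbit $O$ be a component of a level set of $\Phi$, with $\Phi$ admissible on $O$. By Lemma~\ref{lem:slices}, each slice through a point of $O$ meets the level set in a virtual curve. This curve is connected, so it lies in $O$. Hence $O$ is pairwise geometric.

\medskip\noindent
\textbf{Necessity.}
Let $O$ be pairwise geometric. Freezing all but three coordinates at a point of $O$ gives a pairwise geometric subset of $\R^3_{>0}$. We call it a \emph{section}, and Lemma~\ref{lem:three} applies to it.

\smallskip\noindent
\emph{Weights.}
In the chart $\Omega_j$, moving $x_i$ keeps us in an $(i,j)$-slice, and moving another coordinate $x_l$ keeps us in an $\{i,j,l\}$-section. So all partial derivatives of $c_{ij}$ vanish, and $c_{ij}$ is constant on $O$. By Lemma~\ref{lem:three}(a), there are $w_1,\dots,w_n>0$ with $c_{ij}=w_i/w_j$. Partition the tokens into blocks of equal weight. Write $B(i)$ for the block of $i$, and $w_B$ for the common weight in a block $B$.

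\smallskip\noindent
\emph{One block.}
Here $f_n$ is rational of degree one in each variable. By Lemma~\ref{lem:rational} and analyticity, $f_nD=N$ on $\Omega_n$, with $N$ and $D\ne0$ multi-affine.

On a segment parallel to the $x_i$-axis we have $f_n=k/(x_i+a)-b$, so $D$ is a multiple of $x_i+a$ there. If $D$ vanishes at one point of such a segment, it therefore vanishes on the whole segment. Applying this to each coordinate in turn, a zero of $D$ in $\Omega_n$ would make $D$ vanish on a box, which is impossible. So we may assume $D>0$ on $\Omega_n$. Put $\Phi=P=x_nD-N+1$. On $O$ we have $P=1$, $\partial_nP=D>0$, and $\partial_iP=-D\,\partial_if_n>0$ for $i<n$.

\smallskip\noindent
\emph{Several blocks.}
By Lemma~\ref{lem:three}(b), the function $a_{ij}$ is the same for all $j\notin B(i)$. Call it $a_i$, and view it in the chart $\Omega_j$ for one such $j$. It does not depend on $x_i$. By Lemma~\ref{lem:three}(b), it does not depend on any coordinate $x_l$ of this chart with $l\notin B(i)$. Hence, near a fixed point $p\in O$, it is a function of the reserves in $B(i)\setminus\{i\}$ alone.

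For each block $B$, choose $j\notin B$ and freeze the reserves outside $B\cup\{j\}$ at their values in $p$. Near $p$, this part of $O$ is a graph $x_j=\varphi(x_B)$. The offset $a_j$ is constant on it, since the reserves in $B(j)\setminus\{j\}$ are frozen. On a small box around $p_B$, define
\[
P_B(x_B)=\bigl(\varphi(x_B)+a_j\bigr)^{-w_j/w_B}.
\]
For $i\in B$, equation~\eqref{eq:slice} shows that $P_B/(x_i+a_i)$ does not depend on $x_i$. So $P_B$ is a multi-affine polynomial, and
\begin{equation}\label{eq:log}
P_B=(x_i+a_i)\,\partial_iP_B\qquad(i\in B).
\end{equation}
Both sides of~\eqref{eq:log} depend only on $x_B$ near $p$. Hence it holds on a full neighbourhood of $p$ in $O$, and by analyticity on all of $O$.

Put $\Phi=\prod_BP_B^{w_B}$. At points of $O$ near $p$ we have $\partial_i\log\Phi=w_i/(x_i+a_i)$. For $i$ and $j$ in different blocks, the $(i,j)$-slice has the tangent vector
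\[
\frac{x_i+a_i}{w_i}\,\partial_i-\frac{x_j+a_j}{w_j}\,\partial_j,
\]
which annihilates $\log\Phi$. The pairs of tokens from different blocks form a connected graph, so these vectors span the tangent space of $O$. Thus $\Phi$ equals a constant $k>0$ on $O$ near $p$.

Let $E$ be the set of points of $O$ that have a neighbourhood in $O$ on which all $P_B>0$ and $\Phi=k$. It is open and nonempty. At a limit point $q\in O$ of $E$, all $P_B(q)\geq0$ and $\prod_BP_B(q)^{w_B}=k$, so all $P_B(q)>0$. Then $\Phi$ is analytic near $q$, and $q\in E$ by the identity theorem. Since $O$ is connected, $E=O$. Now~\eqref{eq:log} and $a_i\ge0$ give conditions (i) and (iii) of Definition~\ref{def:block}.

\smallskip\noindent
\emph{Conclusion in both cases.}
Let $i,j$ lie in one block, with polynomial $P$. On an $(i,j)$-slice, $P$ is multi-affine and is constant along the arc $(x_i+a_{ij})(x_j+a_{ji})=\mathrm{const}$. Subtracting a suitable multiple of this product from $P$ leaves an affine function. That function is constant on a curved arc, so it is constant. Hence $P=\lambda(x_i+a_{ij})(x_j+a_{ji})+\mu$ on the slice, and $\lambda>0$ by (i). This gives (ii), so $\Phi$ is admissible on $O$.

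Since $\partial_n\Phi>0$ on $O$, the implicit function theorem shows that $O$ is open in its level set. It is also connected and closed, by Lemmas~\ref{lem:graph} and~\ref{lem:closed}. So it is a connected component. The exponents $w_B$ are distinct by construction.
\end{proof}

\begin{lemma}[Positive block means]\label{lem:positive}
A positive block mean is admissible at every valid state, and its level sets are connected.
\end{lemma}
\begin{proof}
The polynomials $P_r$, $\partial_iP_r$ and $\partial_i\partial_jP_r$ in Definition~\ref{def:block} are nonzero and have nonnegative coefficients. The differences $P_r-x_i\partial_iP_r$ and $\partial_iP_r-x_j\partial_i\partial_jP_r$ also have nonnegative coefficients. This proves admissibility.

The function $\Phi$ is strictly increasing and unbounded in each variable. So a level set is the graph of a continuous function $x_n=f(x')$, and its domain is closed under decreasing coordinates. Such a domain is connected.
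\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distinct}]
Apply Theorem~\ref{thm:main} to $[p]$. Two tokens of one block trade with weight $\frac12$, so all blocks are singletons and $m=n\ge2$. By admissibility, each polynomial is a positive multiple of $x_i+a_i$ with $a_i\ge0$. The level set is connected by Lemma~\ref{lem:positive}, so it equals $[p]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
An orbit $O$ contains a point of the diagonal, by Lemma~\ref{lem:closed}. For each permutation $\sigma$, the orbit $\sigma O$ contains the same point, so $\sigma O=O$. Taking transpositions gives $c_{ij}=c_{ji}$, so $c_{ij}=1$ and there is a single block, with polynomial $P$.

Each $P\circ\sigma$ is constant and admissible on $O$. For one block, the admissibility conditions are preserved by sums. So the symmetric multi-affine polynomial $\sum_\sigma P\circ\sigma$ is also constant and admissible on $O$. As in the main proof, $O$ is a component of its level set. Up to an additive constant, this polynomial is a linear combination of $e_1,\dots,e_n$.
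\end{proof}

\subsection{Proof of the common-invariant theorem and its corollary}

Consider two block means, each with pairwise distinct exponents. Call them \emph{equivalent} if they have the same blocks and proportional exponents, and their polynomials agree up to positive factors. When $m=1$, we also allow an additive constant.

\begin{lemma}[Uniqueness]\label{lem:unique}
Suppose that two block means, each with pairwise distinct exponents, are admissible on a nonempty open set. If they give the same parameters on every slice through that set, then they are equivalent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slices}, the weights determine the blocks and the ratios of the exponents. If $m\ge2$, the offsets determine each $\partial_i\log P_r=1/(x_i+a)$, and hence $P_r$ up to a positive factor. If $m=1$, they determine each ratio $\partial_iP/\partial_jP=(x_j+b)/(x_i+a)$. The two polynomials then have parallel positive gradients, so locally $\tilde P=h\circ P$ with $h$ increasing. Restricting to a line parallel to the $x_1$-axis shows that $h$ is affine.
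\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
\textbf{Sufficiency.}
This follows from Lemmas~\ref{lem:positive} and~\ref{lem:slices}, since the parameters in Lemma~\ref{lem:slices} serve the whole slice.

\medskip\noindent
\textbf{Necessity.}
Under Assumption~\ref{ass:slice}, all orbits that meet a slice have the same parameters on it. For $p\in\cS$, let $\Phi^p$ be a block mean with distinct exponents given by Theorem~\ref{thm:main} for $[p]$. Let $V_p$ be the set of points $x$ in the domain of $\Phi^p$ such that $x_{-j}\in\Omega_j$ for all $j$, where the $\Omega_j$ are the charts of $[p]$. This is an open neighbourhood of $p$.

Every slice through a point of $V_p$ contains a point of $[p]$. Apply Lemma~\ref{lem:slices} at that point. Its formulas hold on the whole slice, so $\Phi^p$ is admissible on $V_p$ and gives the parameters of the AMM on every slice through $V_p$. For $q\in V_p$, Lemma~\ref{lem:unique} applied on $V_p\cap V_q$ shows that $\Phi^q$ is equivalent to $\Phi^p$. Since $\cS$ is connected, all the $\Phi^p$ are equivalent.

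Let $P_1,\dots,P_m$ be the polynomials of one of them. For distinct $i,j\in B_r$ we then have $\partial_i\partial_jP_r>0$ on all of $\cS$, and for each $i\in B_r$ we have $\partial_iP_r>0$ there. If $m\ge2$, also $P_r>0$ on $\cS$. If $m=1$, delete the constant term of $P_1$.

A multi-affine polynomial that is nonnegative on the orthant has nonnegative coefficients. Indeed, set the variables outside a given monomial to $0$ and the others to $t$, and let $t\to\infty$. Applying this to the $\partial_iP_r$, and to the $P_r$ when $m\geq2$, shows that the resulting block mean $\Phi$ is positive. Each orbit is a component of a level set of $\Phi$, and these level sets are connected by Lemma~\ref{lem:positive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
Take $\Phi$ as in the preceding proof, so that its exponents are distinct and $P_1(0)=0$ if $m=1$.

(a) If the AMM is scale-invariant, then $\Phi(\lambda x)$ and $\Phi(x)$ have the same level sets, and hence the same parameters. By Lemma~\ref{lem:unique}, $P_r(\lambda x)$ is a multiple of $P_r(x)$. No additive constant appears when $m=1$, because $P_1(0)=0$. So each $P_r$ is homogeneous. Conversely, if the $P_r$ are homogeneous, then so is $\Phi$, and scaling permutes its level sets.

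(b) By the proof of Corollary~\ref{cor:symmetric}, there is one block and every orbit is invariant under permutations. So $P_1$ is symmetric, multi-affine and homogeneous, and hence a positive multiple of some $e_d$. Any two variables share a monomial, so $d\ge2$. The converse is immediate.

(c) For a homogeneous positive block mean, the states that weakly dominate some point of $\{\Phi=k\}$ form the set $\{\Phi\ge k\}$. If each $P_r$ is Lorentzian, then $\log\Phi$ is concave, so these sets are convex.

Conversely, suppose that the AMM is scale-invariant and convex. Freezing the other blocks shows that each $P_r$ is quasi-concave. If $d$ is its degree, then $P_r^{1/d}$ is positive, quasi-concave and homogeneous of degree one, and therefore concave. So $P_r$ is log-concave. For a multi-affine polynomial $P$, we have $\partial_iP=\lim_{t\to\infty}t^{-1}P|_{x_i=t}$. By induction, every partial derivative of $P_r$ is zero or log-concave. Hence $P_r$ is Lorentzian, by \cite[Theorem~2.30]{BH}.
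\end{proof}

\end{document}
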